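\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Central Limit Theorem for Indirect Multiterminal Source Coding in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate region of gradient aggregation in federated learning (FL) is known when the minibatch noise is exactly Gaussian. Minibatch noise, however, is only an average of many samples, and a distributed code may exploit its fine structure. This paper studies when that is possible. The global gradient is Gaussian, the noise is additive, and its samples have an arbitrary law of finite variance $\sigma^2$, common to all devices. Distortion is mean squared error, so our converses also cover unbiased estimators.
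For a fixed number of devices with batch sizes of order $B$, at fixed signal-to-noise ratios, we prove that the rate region converges to the Gaussian region for every such law if and only if the greatest common divisor of the batch sizes grows faster than $\sqrt B$. Thus equal batch sizes always give the Gaussian limit. With batch sizes $B$ and $B+1$ and lattice noise, every positive distortion is instead reached at bounded rate.
For equal batch sizes, we also prove a sum-rate converse that approaches the Gaussian formula uniformly in the number of devices. It holds for distortions much larger than $\sigma^2/B^2$ and at most a constant times the gradient variance. An unbiased code for binary noise shows that the scale $\sigma^2/B^2$ cannot be lowered.
\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, edge devices compute minibatch gradients and send compressed versions to an edge server. The server needs only the global gradient, of which each device holds a noisy copy. This is an instance of the CEO problem \cite{bzv}. Zhang, Tao and Wang \cite{ztw} modelled both the global gradient and the minibatch noise as Gaussian. They adapted the quadratic Gaussian CEO region \cite{oohama98,oohama05,ptr} to unbiased estimation, and used its sum-rate-distortion function to count the bits needed in each iteration.

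Several works go beyond the Gaussian model. Gaussian sources are the worst case for a given covariance \cite{asnani}, so the Gaussian rates remain achievable for other noises. The converses in \cite{eswaran,gastparsula} allow a non-Gaussian source but keep the noise Gaussian. For non-Gaussian observations, the order of the distortion with many agents has been found under assumptions on the observation densities \cite{vempaty,seo}. Centralized estimation in noise that is a sum of independent terms is studied in \cite{kagan}.

These results leave open how much the rates of \cite{ztw} can be improved when the noise is a minibatch average. The central limit theorem does not settle the question, because encoders may read arbitrarily fine digits of their observations. Indeed, there are bounded sample laws for which two uncompressed local gradients determine the global gradient exactly, at every batch size (Remark~\ref{rem:singular}).

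In this paper, we prove converses that need no density and no moment beyond the second, and we construct codes that show where they stop. To our knowledge, these are the first converses that recover the Gaussian CEO region for arbitrary minibatch noise. The contributions are as follows.
\begin{itemize}
\item\emph{Rate region results:}
Fix the number of devices and the limiting signal-to-noise ratios, and let the batch sizes be of order $B\to\infty$, with greatest common divisor $g$. If $g/\sqrt B\to\infty$, the rate region converges to the Gaussian region for every finite-variance sample law. Otherwise, convergence fails for every lattice law.

\item\emph{Communication efficiency analysis:}
For equal batch sizes, we bound the sum rate from below uniformly in the number of devices. The bound approaches the formula of \cite{ztw} when $B$ is large and the distortion is much larger than $\sigma^2/B^2$ and at most a constant times the gradient variance. At distortion $\sigma^2/(\lambda B^2)$, an unbiased code for binary noise and many devices beats the formula by a factor of order $\lambda/\log\lambda$.
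\end{itemize}

Our converses use Oohama's decomposition of the rate \cite{oohama98}, the van Trees approach of \cite{vb,barnes}, and the idea from \cite{wcw} of working with estimation errors instead of entropy powers. Spreading the information of a message over independent inputs, and then passing to Hellinger distance, comes from communication complexity \cite{baryossef}. Our codes use the modulo-sum idea of \cite{km,kp}. The new step is a van Trees inequality for noise without a density, in which differentiation is replaced by exchanging samples of the minibatch.

\section{Federated Learning}
Let $\cK=\{1,\dots,K\}$ be the set of edge devices, and let device $k$ use batch size $B_k$. We consider one coordinate of the gradient in one iteration. Independent, identically distributed coordinates are covered by counting them in the blocklength.

As in \cite{ztw}, the global gradient is $G\sim\mathcal N(0,s)$ with $s=\sigma_X^2>0$, and the noise is additive and independent of $G$. The local gradient of device $k$ is
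\begin{equation}
G_k=G+N_k,\qquad N_k=\frac{\sigma}{B_k}\sum_{j=1}^{B_k}\xi_{k,j}.
\end{equation}
The samples $\xi_{k,j}$ are independent, with a common law $\mu$ of mean $0$ and variance $1$. Hence $N_k$ has variance $v_k=\sigma^2/B_k$. The model of \cite{ztw} is $\mu=\mathcal N(0,1)$. We call $\mu$ a \emph{lattice law} if it is carried by $c_0+c_1\mathbb Z$ for some $c_0$ and $c_1>0$.

Logarithms are natural, and $p$ denotes the density of $G$.

\section{Multi-terminal source coding problem in FL}
\subsection{Problem Formulation}
Let $G^n$ and $G_k^n$ consist of $n$ independent copies, indexed by $[i]$. A code may depend on $\mu$ and may use shared randomness $\Omega$ independent of the gradients and samples. Device $k$ sends a countably valued message $M_k=\phi_k(G_k^n,\Omega)$ with $H(M_k|\Omega)\le nR_k$. As in \cite{ztw}, the encoder acts on the minibatch average and not on the individual samples. The server computes $\hat G^n$ from $M=(M_1,\dots,M_K)$ and $\Omega$.

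For $D>0$, define $d$ by
\begin{equation}
\frac1d=\frac1s+\frac1D .
\label{eq:d}
\end{equation}
The rate region $\cR_\star(D)$ is the closure of the set of rate tuples of codes whose mean squared error (MSE) $\frac1n\E\|G^n-\hat G^n\|^2$ is at most $d$.

\begin{remark}
Here $D$ plays the role of the variance bound in \cite{ztw}. An unbiased estimator of variance at most $D$, multiplied by $d/D$, has MSE at most $d$. Therefore all our converses apply to unbiased codes. In the other direction, an estimator with MSE at most $d$ can be rescaled so that its error has variance at most $D$ and is uncorrelated with the gradient, on average over the block. We claim exact unbiasedness only for the code of Theorem~\ref{thm:sharp}.
\end{remark}

For a given code, put
\begin{equation}
r_k=\tfrac1nH(M_k|G^n,\Omega),\qquad r=\sum_kr_k .
\end{equation}
The messages are independent given $(G^n,\Omega)$. Hence, for $\cA\subseteq\cK$,
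\begin{equation}
\sum_{k\in\cA}R_k\ge\tfrac1nH(M_\cA|M_{\cA^c},\Omega)
=\tfrac1nI(G^n;M_\cA|M_{\cA^c},\Omega)+\sum_{k\in\cA}r_k .
\label{eq:split}
\end{equation}

\subsection{Gaussian Region}
For nonnegative $r_1,\dots,r_K$, write $J_\cA=\sum_{k\in\cA}(1-e^{-2r_k})/v_k$. The region $\cR_N(D)$ of \cite{ztw} consists of the tuples in $\mathbb R_+^K$ for which some $(r_k)$ satisfies $J_\cK=1/D$ and
\begin{equation}
\sum_{k\in\cA}R_k\ge\sum_{k\in\cA}r_k+\frac12\log\frac{1/d}{1/s+J_{\cA^c}}
\qquad\text{for all }\cA\subseteq\cK .
\label{eq:region}
\end{equation}
It is empty if $1/D\ge\sum_k1/v_k$. We use the following known result.

\begin{proposition}[\cite{oohama05,ptr}; \cite{asnani}, Theorem 1]
\label{prop:known}
For every $\mu$, $\cR_N(D)\subseteq\cR_\star(D)$. Equality holds when $\mu$ is Gaussian.
\end{proposition}

\section{Rate Region Results}
Fix $K$, $s$ and $\mu$, and consider a sequence of batch size vectors with $B:=B_1\to\infty$. The problem is invariant under scaling, so we choose units in which $\sigma^2=B$. Assume that
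\begin{equation}
v_k=B/B_k\to\bar v_k\in(0,\infty),\qquad k\in\cK .
\label{eq:regime}
\end{equation}
Let $\bar\cR_N(D)$ be the Gaussian region for the variances $\bar v_k$. We write $\cR_\star(D)\to\bar\cR_N(D)$ if two conditions hold. Every point of $\bar\cR_N(D)$ is a limit of points of $\cR_\star(D)$, and every finite subsequential limit of such points lies in $\bar\cR_N(D)$.

\begin{theorem}
\label{thm:region}
Assume (\ref{eq:regime}), and let $g=\gcd(B_1,\dots,B_K)$.
\begin{enumerate}
\item[(a)] If $g/\sqrt B\to\infty$, then $\cR_\star(D)\to\bar\cR_N(D)$ for every $\mu$ and every $D>0$.
\item[(b)] If $\liminf g/\sqrt B<\infty$ and $\mu$ is a lattice law, then there is $D>0$ such that $\bar\cR_N(D)$ is empty, while a fixed rate tuple lies in $\cR_\star(D)$ infinitely often.
\item[(c)] If $g/\sqrt B\to0$ and $\mu$ is a lattice law, then for every $D>0$ the tuple with $R_k=\log\big(24K(1+s/D)\big)$ lies in $\cR_\star(D)$ for all large $B$.
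\end{enumerate}
\end{theorem}

\begin{remark}
Batch sizes $(B,B)$ and $(B,B+1)$ give the same limiting joint law of $(G,G_1,G_2)$. In the first case, no bounded rate eventually beats the uncompressed sample mean by a fixed margin. In the second case, with lattice noise, every positive distortion is reached at a rate that does not depend on the noise variances.
\end{remark}

\begin{remark}
\label{rem:singular}
Part (a) depends on the rate constraint. Let $\mu$ be obtained by centering and scaling a non-atomic law on a compact perfect set that is linearly independent over $\mathbb Q$ \cite[Ch.~5]{rudin}. Take $B_1=B_2$. The $2B$ samples are almost surely distinct, so by linear independence $G_1-G_2$ determines both minibatches. Hence $(G_1,G_2)$ determines $G$, for every $B$. Yet by part (a), the rate needed for any $D<1/2$ tends to infinity with $B$. The limits of large rate and large batch size do not commute.
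\end{remark}

The idea of part (a) is that shifting $G$ by $\sigma(z-z')/g$ has the same effect on $G_k$ as changing $B_k/g$ samples from $z'$ to $z$. When $B_k/g\ll\sqrt B$, the law of a message of bounded rate responds to this change almost linearly, on average over $z$ and $z'$. The proof is in Appendix~\ref{app:region}. We prove the other two parts here.

\begin{IEEEproof}[Proof of parts (b) and (c)]
Let $\mu$ be carried by $c_0+c_1\mathbb Z$, so that $N_k\in c_0\sqrt B+(c_1\sqrt B/B_k)\mathbb Z$. For a positive integer $j$, choose integers $a_k$ with $\sum_ka_kB_k=jg$. Device $k$ can compute the phase
\[
\vartheta_k=\frac{2\pi a_kB_k}{c_1\sqrt B}\,(G_k-c_0\sqrt B)\bmod 2\pi ,
\]
which does not depend on its noise. Summing over the devices gives
\begin{equation}
\sum_k\vartheta_k\equiv\omega G\pmod{2\pi},\qquad \omega=\frac{2\pi jg}{c_1\sqrt B}.
\label{eq:phase}
\end{equation}

For (b), take $j=\lceil\sqrt B/g\rceil$ and pass to a subsequence on which $\omega\to\omega_0\in(0,\infty)$. Let $\hat G_0$ be the best linear estimator of $G$ from $G_1,\dots,G_K$. Its error $e_0=G-\hat G_0$ converges in law, with bounded variance, to $\mathcal N(0,d_0)$, where $1/d_0=1/s+\sum_k1/\bar v_k$. Hence
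\[
\E[e_0\sin\omega e_0]\to\beta:=\omega_0d_0e^{-\omega_0^2d_0/2}>0 .
\]
By (\ref{eq:phase}), the estimator $\hat G_0+\beta\sin(\sum_k\vartheta_k-\omega\hat G_0)$ has error $e_0-\beta\sin\omega e_0$. Its MSE is at most $d_0-\beta^2+o(1)$.

This estimator is Lipschitz in $(G_k,\vartheta_k)_k$, uniformly in $B$. Quantizing these variables with a small fixed step therefore gives MSE at most $d:=d_0-\beta^2/2$ for large $B$. The rates are bounded, since the variances are. The corresponding $D$ satisfies $1/D>\sum_k1/\bar v_k$, so $\bar\cR_N(D)$ is empty.

For (c), when $B$ is large we can choose $j$ so that $A:=\pi/\omega$ lies in $[15s/\sqrt d,\,16s/\sqrt d]$. Each device rounds its phase to one of $L=\lceil23Ks/d\rceil$ equally spaced values. The server obtains $G$ modulo $2A$ within $KA/L$, and outputs the representative in $(-A,A]$. The error is at most $KA/L$ if $|G|\le A/2$, and at most $3|G|$ otherwise. Since $\E G^4=3s^2$, the MSE is at most
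\[
(KA/L)^2+108s^2/A^2\le d .
\]
Finally, $L\le24Ks/d=24K(1+s/D)$.
\end{IEEEproof}

\section{Communication Efficiency of Federated Learning}
In FL, the number of devices may exceed the batch size, so a limit with fixed $K$ is not enough. In this section all batch sizes equal $B$, $\sigma_N^2=\sigma^2/B$, and $K$ is arbitrary.

\subsection{Sum-rate-distortion function}
Let $R_{sum}(D)$ be the infimum of $\sum_kR_k$ over $\cR_\star(D)$. For $D>\sigma_N^2/K$, the minimum over $\cR_N(D)$ is \cite[Corollary 1]{ztw}
\begin{equation}
R_N(D)=-\frac K2\log\Big(1-\frac{\sigma_N^2}{KD}\Big)+\frac12\log\Big(1+\frac sD\Big).
\label{eq:RN}
\end{equation}
For $D\le\sigma_N^2/K$ we put $R_N(D)=\infty$.

\begin{theorem}
\label{thm:sum}
For every $\mu$, $\varepsilon\in(0,1)$ and $\Lambda>0$, there is $C_0$ with the following property. If $B\ge C_0$, $D>\sigma_N^2/K$ and
\begin{equation}
C_0\,\sigma^2/B^2\le D\le\Lambda s,
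\label{eq:range}
\end{equation}
then
\begin{equation}
-\frac K2\log\Big(1-\frac{(1-\varepsilon)\sigma_N^2}{KD}\Big)+\frac12\log\Big(1+\frac sD\Big)
\le R_{sum}(D)\le R_N(D).
\label{eq:sum}
\end{equation}
The constant $C_0$ does not depend on $K$, $s$, $\sigma$ or $D$.
\end{theorem}

The proof rests on the following lemma, proved in Appendix~\ref{app:uniform}.

\begin{lemma}
\label{lem:uniform}
Let $\sigma^2=B$. For each $\eta\in(0,1)$ there is $C=C(\mu,\eta)$ such that, if $B\ge C$ and $0<d\le s$, every code with MSE at most $d$ satisfies
\begin{equation}
(1-\eta)^2\le\sqrt{(1+\eta)\,d\,(1/s+J_\cK)}+C\,\frac{1+rd}{\sqrt{Bd}} .
\label{eq:uniform}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sum}]
The upper bound is Proposition~\ref{prop:known}. For the lower bound, scale so that $\sigma_N^2=1$. By (\ref{eq:split}) and the Gaussian rate-distortion function, $\sum_kR_k\ge\frac12\log(1+s/D)+r$. It remains to show that
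\[
r\ge r^*:=-\frac K2\log\Big(1-\frac{1-\varepsilon}{KD}\Big).
\]
Suppose $r<r^*$. By convexity, $-\log(1-(1-\varepsilon)x)\le x\log(1/\varepsilon)$ on $[0,1]$, so $rd\le\frac12\log(1/\varepsilon)$. Also $d\ge D/(1+\Lambda)$, so $Bd\ge C_0/(1+\Lambda)$. Choosing $\eta$ small and then $C_0$ large in (\ref{eq:uniform}), we get
\[
d\,(1/s+J_\cK)\ge1-\frac{\varepsilon}{1+\Lambda}.
\]
Hence $J_\cK\ge(1-\varepsilon)/D$. But $J_\cK\le K(1-e^{-2r/K})$ by concavity, which gives $r\ge r^*$, a contradiction.
\end{IEEEproof}

\begin{remark}
If $K\le B/C_0$, the lower limit in (\ref{eq:range}) follows from $D>\sigma_N^2/K$. For arbitrary $K$, the theorem gives $R_{sum}(D)/R_N(D)\to1$ whenever $B\to\infty$, $B^2D/\sigma^2\to\infty$, $D/s$ is bounded and $\liminf KD/\sigma_N^2>1$. In that range, even a code designed for the true sample law saves only a vanishing fraction of the per-iteration cost in \cite[Theorems 3 and 4]{ztw}.
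\end{remark}

\subsection{Small distortion}
The scale $\sigma^2/B^2$ in (\ref{eq:range}) cannot be lowered.

\begin{theorem}
\label{thm:sharp}
Let $\mu$ be uniform on $\{-1,1\}$, $s=\sigma_N^2$, $\lambda\ge2$ and $K\ge200B\log\lambda$. Put $D=\sigma^2/(\lambda B^2)$. There is a code of blocklength one, with shared randomness, such that
\[
\E[\hat G|G=x]=x\quad\text{and}\quad\E[(\hat G-x)^2|G=x]\le D\qquad\text{for all }x .
\]
Its sum rate is at most $CB\log\lambda$, where $C$ is an absolute constant. In contrast, $R_N(D)\ge\lambda B/2$.
\end{theorem}

\begin{IEEEproof}
The last claim follows from $R_N(D)\ge\sigma_N^2/(2D)$. Scale so that $\sigma_N^2=1$, and put $a=2/\sqrt B$ and $K'=\lceil200B\log\lambda\rceil$. We use uniform quantizers with independent subtractive dithers. Their errors are uniform and independent of the inputs \cite{schuchman}.

Each of $K'$ devices quantizes $G_k$ with step $1$, at a rate bounded by an absolute constant. The average of the reconstructions is $G+\bar N$, where $\bar N$ is symmetric and independent of $G$. By Hoeffding's inequality, $\mathbb P(|\bar N|\ge t)\le2e^{-K't^2/4}$, and therefore $\E\bar N^4\le64/K'^2$.

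Note that $G_1+\sqrt B\equiv G\pmod a$. Device $1$ also quantizes this number with step $a/L$, where $L=\lceil2\sqrt\lambda\rceil$, and sends the index modulo $L$. The server learns the set $G+V+a\mathbb Z$. Here $V$ is symmetric, independent of $(G,\bar N)$, and satisfies $|V|\le\min(a/4,\sqrt D/2)$. The server outputs the point of this set nearest to $G+\bar N$.

The error is almost surely an odd function of $(\bar N,V)$, so the estimator is unbiased. The error equals $V$ if $|\bar N|<a/4$, and otherwise has modulus at most $|\bar N|+a/2\le3|\bar N|$. By Cauchy--Schwarz, its second moment is at most
\[
\frac D4+\frac{72\sqrt2}{K'}\,e^{-K'/(32B)}\le D,
\]
because $K'\ge138B$ and $e^{-K'/(32B)}\le1/\lambda$. The sum rate is $O(K')+\log L$.
\end{IEEEproof}

\section{Conclusion}
We examined how far the Gaussian rates of \cite{ztw} can be improved when the noise is a minibatch average. For fixed $K$ in the regime (\ref{eq:regime}), the Gaussian region is the limit for all finite-variance sample laws exactly when $\gcd(B_1,\dots,B_K)\gg\sqrt B$. For equal batch sizes and any $K$, the sum-rate converse holds down to distortions of order $\sigma^2/B^2$, and in general no further. We have not treated unequal batch sizes with growing $K$, the regime $D/s\to\infty$, or noise whose law depends on the gradient.

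\appendices

\section{Preliminaries}
\label{app:prelim}
Given a code, let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Symbols without a time index refer to time $T$. Put
\[
e=G-\hat G,\qquad W_-=\big(T,(G[i])_{i\ne T},\Omega\big),\qquad W=(W_-,G).
\]
The samples are independent of $W$. Given $W$, the $K$ tuples $(M_k,\xi_{k,1},\dots,\xi_{k,B_k})$ are independent. Mutual information is superadditive over independent inputs, and each encoder is symmetric in the samples of a minibatch. Therefore
\begin{equation}
I(\xi_{k,1},\dots,\xi_{k,B_k};M_k|W)\le r_k,\qquad I(\xi_{k,1};M_k|W)\le r_k/B_k .
\label{eq:info}
\end{equation}

\begin{lemma}
\label{lem:wass}
Let $Z$ have mean $0$ and variance $v$, and let its law be at quadratic Wasserstein distance $c$ from $\mathcal N(0,v)$. If $I(Z;V)\le t$, then
\[
\E\big(\E[Z|V]\big)^2\le v(1-e^{-2t})+2c\sqrt v+c^2 .
\]
\end{lemma}
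\begin{IEEEproof}
Couple $Z$ optimally with $Z'\sim\mathcal N(0,v)$, with $Z'$ and $V$ independent given $Z$. Let $m=\E[Z|V]$. Since $I(Z';V)\le t$, the Gaussian rate-distortion function gives
\[
\sqrt v\,e^{-t}\le\|Z'-m\|_2\le c+\sqrt{v-\E m^2}.
\]
Squaring proves the claim.
\end{IEEEproof}

For normalized sums of i.i.d. variables with a fixed finite-variance law, $c\to0$ by the central limit theorem and the convergence of second moments.

\section{Proof of Theorem~\ref{thm:region}(a)}
\label{app:region}
Throughout, (\ref{eq:regime}) holds and $\epsilon:=\sqrt B/g\to0$. Define
\[
\ell=\frac Gs-\sum_k\frac{N_k}{v_k}.
\]
For Gaussian noise, $\ell$ is independent of $(G_1,\dots,G_K)$. We first show that, for every $\mu$, it is almost orthogonal to messages of bounded information.

\subsection{Approximate integration by parts}
\begin{lemma}
\label{lem:parts}
Fix $\Lambda<\infty$. Let $M_1,\dots,M_K$ be countably valued outputs of independent channels $\pi_k(\cdot|G_k)$, with $I(G_k;M_k|G)\le\Lambda$. Then $\E[\ell F(M)]\to0$, uniformly over such channels and over all $F$ with $|F|\le1$.
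\end{lemma}

\begin{IEEEproof}
Fix $A>0$ and $\alpha\in(0,1)$. In Steps 2 and 3, constants and $o(\cdot)$ terms may depend on $A$ and $\alpha$, but not on $F$ or the channels.

\emph{Step 1: flat channels.}
Let $U_k=(M_k,V_k)$, where $V_k$ is drawn uniformly from $[0,\pi_k(M_k|G_k)]$. Write $u=(m,t)$, and let $du$ be counting measure times Lebesgue measure on $(0,\infty)$. Given $G_k=y$, the density of $U_k$ is $\one\{t\le\pi_k(m|y)\}$. Define
\begin{align*}
\chi_k(u|y)&=\one\{t\le\pi_k(m|y)\}\,\one\{|y|\le A\},\\
q_k(u|x)&=\E\,\chi_k(u|x+N_k),\\
\tilde q_k(u|x)&=\E[N_k\,\chi_k(u|x+N_k)]/v_k .
\end{align*}
Then $0\le q_k\le1$ and $\int q_k\,du\le1$. With $\|\cdot\|$ the norm of $L^2(du\,dx)$, we have $\|\chi_k\|^2=2A$. We claim that
\begin{equation}
\iint\min(q_k,\alpha)\,p(x)\,du\,dx\le\beta(\alpha):=\sqrt\alpha+\frac{2(\Lambda+1)}{\log(1/\alpha)} .
\label{eq:flat}
\end{equation}
Let $\bar\pi_k(m|x)=\E\pi_k(m|x+N_k)$. The set $\{t\le\bar\pi_k(m|x)/\sqrt\alpha\}$ has $du$-measure $1/\sqrt\alpha$, so it contributes at most $\sqrt\alpha$. Its complement contributes at most
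\[
\mathbb P\Big(\log\frac{\pi_k(M_k|G_k)}{\bar\pi_k(M_k|G)}>\frac12\log\frac1\alpha\Big).
\]
The positive part of this log-likelihood ratio has mean at most $\Lambda+1$. Markov's inequality gives (\ref{eq:flat}).

\emph{Step 2: a substitute for the derivative.}
Let $\zeta,\zeta'\sim\mu$ be independent, and let $w=\zeta-\zeta'$. For a function $q$ of $x$, define
\[
\Delta q(x)=q(x+\epsilon w)-q(x),\qquad \partial q=\epsilon^{-1}\E[\zeta\,\Delta q].
\]
We claim that
\begin{equation}
\|\partial q_k-\tilde q_k\|\to0,\qquad \E\big[|\zeta|\,\|\Delta q_k\|^2\big]=o(\epsilon).
\label{eq:fourier}
\end{equation}
Put $h=\sqrt B/B_k$ and $\nu=B_k/g$. Then $\nu$ is an integer, $\epsilon=\nu h$ and $v_k=h^2B_k$. At frequency $\theta/h$, write
\[
\varphi=\E e^{i\theta\zeta},\quad a=\E[\zeta e^{i\theta\zeta}],\quad \delta=1-|\varphi|^2,\quad
b=e^{i\theta w}-1,\quad b_\nu=\frac{e^{i\nu\theta w}-1}{\nu}.
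\]
We have $|a|\le1$, $\E|b|^2=2\delta$ and $\E[\zeta b]=a\bar\varphi$. Since $b_\nu=b\,\nu^{-1}\sum_{j=0}^{\nu-1}e^{ij\theta w}$,
\begin{equation}
|b_\nu|\le|b|,\qquad |b_\nu-b|\le\min\big(2|b|,\ \nu|b|^2/2\big).
\label{eq:bnu}
\end{equation}
The maps from $\chi_k$ to $\tilde q_k$ and to $\partial q_k$ are convolutions in $x$. Their Fourier multipliers are $h^{-1}a\varphi^{B_k-1}$ and $h^{-1}\varphi^{B_k}\E[\zeta b_\nu]$, with difference
\begin{equation}
h^{-1}\varphi^{B_k-1}\big(a\delta-\varphi\,\E[\zeta(b_\nu-b)]\big).
\label{eq:mult}
\end{equation}
Let $\tau=\epsilon^{-1/2}$ and $t_\tau=(\E[\zeta^2\one\{|\zeta|>\tau\}])^{1/2}$, so that $t_\tau\to0$. Split the expectation at $|\zeta|=\tau$ and use (\ref{eq:bnu}). For large $B$, the modulus of (\ref{eq:mult}) is at most
\[
h^{-1}e^{-B_k\delta/4}\big((1+\tau\nu)\delta+3t_\tau\sqrt\delta\big)
\le C\Big(\frac{\tau\nu}{hB_k}+\frac{t_\tau}{h\sqrt{B_k}}\Big)
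=C\Big(\frac{\tau\epsilon}{v_k}+\frac{t_\tau}{\sqrt{v_k}}\Big).
\]
This tends to zero uniformly in $\theta$. Plancherel's theorem gives the first claim in (\ref{eq:fourier}). In the same way,
\[
\E\|\Delta q_k\|^2\le2A\sup_{\delta\ge0}2\nu^2\delta e^{-B_k\delta}\le C\epsilon^2 .
\]
Also $\|\Delta q_k\|\le2\sqrt{2A}$. Splitting again at $|\zeta|=\tau$ gives $\E[|\zeta|\,\|\Delta q_k\|^2]\le C(\tau\epsilon^2+t_\tau\epsilon)$, which is the second claim.

\emph{Step 3: chain rule.}
Let $\Theta(q)=q^2/(q+\alpha)$. For $q\ge0$,
\[
0\le\Theta(q)\le q,\qquad 0\le\Theta'(q)\le2q/\alpha,\qquad 0\le\Theta''(q)\le2/\alpha .
\]
On the convex set of tuples $f=(f_k)$ with $0\le f_k\le1$ and $\int f_k\,du\le1$, define
\[
\mathcal F(f)=\int F(m_1,\dots,m_K)\prod_k\Theta(f_k(u_k))\,du_1\cdots du_K .
\]
On this set, $\|\Theta(f_k)\|_{L^1(du)}\le1$ and $\|\Theta'(f_k)\|_{L^2(du)}\le2/\alpha$. Hence the first and second derivatives of $\mathcal F$ along segments are bounded by $C(\alpha,K)$ with respect to the $L^2(du)$ norm.

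Let $\Psi(x)=\mathcal F(q(\cdot|x))$, where $q=(q_k)$, so that $|\Psi|\le1$. Taylor's formula gives
\[
\Delta\Psi(x)=\mathcal F'(q(\cdot|x))\,\Delta q(\cdot|x)+O\Big(\sum_k\|\Delta q_k(\cdot|x)\|_{L^2(du)}^2\Big).
\]
Multiply by $\zeta p(x)/\epsilon$, take expectations and integrate in $x$. Since $p$ is bounded and square integrable, (\ref{eq:fourier}) yields
\begin{equation}
\int p\,\partial\Psi\,dx=\int p\,\mathcal F'(q)\,\tilde q\,dx+o(1).
\label{eq:chain}
\end{equation}
We can also move the shift onto $p$. The function $(p(\cdot-\epsilon w)-p)/\epsilon$ converges in $L^1$ to $-wp'$, and its $L^1$ norm is at most $|w|\,\|p'\|_1$. As $\E[\zeta w]=1$, dominated convergence gives
\begin{equation}
\int p\,\partial\Psi\,dx=\int\Psi(x)\,\frac xs\,p(x)\,dx+o(1).
\label{eq:prior}
\end{equation}

\emph{Step 4: removing the cutoffs.}
Put $\chi=\one\{\max_k|G_k|\le A\}$ and
\[
c_k=\frac{q_k(U_k|G)}{q_k(U_k|G)+\alpha},\qquad c_k'=\Theta'(q_k(U_k|G))=1-(1-c_k)^2\in[c_k,1].
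\]
Comparing (\ref{eq:chain}) and (\ref{eq:prior}), we obtain
\[
\E\Big[F(M)\Big(\frac Gs\,\chi\prod_jc_j-\sum_k\frac{N_k}{v_k}\,\chi\,c_k'\prod_{j\ne k}c_j\Big)\Big]\to0 .
\]
By (\ref{eq:flat}), $\E[\chi(1-c_k)]\le\beta(\alpha)$. So each weight multiplying $G/s$ or $N_k/v_k$ lies in $[0,1]$ and has mean at least $1-\mathbb P(\chi=0)-K\beta(\alpha)$. By Cauchy--Schwarz and Chebyshev's inequality,
\[
\limsup_{B\to\infty}\ \sup|\E[\ell F(M)]|\le C'\sqrt{A^{-2}+\beta(\alpha)},
\]
where $C'$ depends only on $K$, $s$ and the $\bar v_k$. Let $A\to\infty$ and $\alpha\to0$.
\end{IEEEproof}

\subsection{Estimation error}
\begin{lemma}
\label{lem:mse}
Consider a sequence of codes, of arbitrary blocklengths, with $r_k\to\bar r_k<\infty$. Put $\bar J_\cA=\sum_{k\in\cA}(1-e^{-2\bar r_k})/\bar v_k$. For $\gamma\ge0$, let $S_\gamma^n=\sqrt\gamma\,G^n+Z^n$, where $Z^n$ is independent standard Gaussian noise. Then, for every $\cA\subseteq\cK$,
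\[
\liminf\frac1n\E\big\|G^n-\E[G^n|M_\cA,S_\gamma^n,\Omega]\big\|^2\ge\frac1{1/s+\gamma+\bar J_\cA}.
\]
\end{lemma}

\begin{IEEEproof}
First let $\cA=\cK$ and $\gamma=0$, and take $\hat G^n=\E[G^n|M,\Omega]$. Given $W_-$, the messages are outputs of independent channels from $G_1,\dots,G_K$. The randomness of these channels is the noise at times other than $T$. By (\ref{eq:info}) and Markov's inequality, they satisfy the hypothesis of Lemma~\ref{lem:parts} with probability at least $1-r/\Lambda$.

Since $\ell$ is independent of $W_-$ and $\Lambda$ is arbitrary, $\E[\ell|M,W_-]\to0$ in $L^1$. The variables $\ell^2$ are uniformly integrable, because $\ell$ converges in law together with its second moment. So the convergence also holds in $L^2$. As $\E\hat G^2\le s$ and $\E[\ell G]=1$, we get $\E[\ell e]\to1$.

Let $m_k=\E[N_k|M_k,W]$. Given $W$, these variables are independent and centered, and $\E[\ell|M,W]=G/s-\sum_km_k/v_k$. Since $e$ is a function of $(M,W)$, Cauchy--Schwarz gives
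\[
1-o(1)\le\E e^2\,\Big(\frac1s+\sum_k\frac{\E m_k^2}{v_k^2}\Big)\le\E e^2\,\Big(\frac1s+\bar J_\cK+o(1)\Big).
\]
The last step uses (\ref{eq:info}) and Lemma~\ref{lem:wass}.

For general $\cA$, replace the messages outside $\cA$ by constants. For general $\gamma$, include $S_\gamma^n$ in the shared randomness and regard $G^n-\E[G^n|S_\gamma^n]$ as the source. It is independent of $S_\gamma^n$ and is i.i.d. Gaussian with variance $1/(1/s+\gamma)$. The numbers $r_k$, $k\in\cA$, are unchanged, so the first case applies.
\end{IEEEproof}

\subsection{Rate region}
\emph{Converse.}
Let $(R_k)$ be a finite subsequential limit of points of $\cR_\star(D)$. Choose codes with MSE at most $d$ and rates tending to $(R_k)$. Along a further subsequence, $r_k\to\bar r_k\le R_k$. By data processing,
\begin{align*}
I(G^n;M_\cA|M_{\cA^c},\Omega)&\ge I(S_\gamma^n;M_\cA|M_{\cA^c},\Omega)\\
&=I(G^n;S_\gamma^n|M_{\cA^c},\Omega)-I(G^n;S_\gamma^n|M,\Omega).
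\end{align*}
The subtracted term is at most $\frac n2\log(1+\gamma d)$. For the other term, put $V=(M_{\cA^c},\Omega)$. The I-MMSE formula \cite{gsv} states that
\[
I(G^n;S_\gamma^n|V)=\frac12\int_0^\gamma\E\big\|G^n-\E[G^n|V,S_t^n]\big\|^2\,dt .
\]
Combining this with Lemma~\ref{lem:mse}, Fatou's lemma and (\ref{eq:split}), we obtain
\[
\sum_{k\in\cA}R_k\ge\sum_{k\in\cA}\bar r_k+\frac12\log\frac{1+\gamma/(1/s+\bar J_{\cA^c})}{1+\gamma d}.
\]
Letting $\gamma\to\infty$ gives all the inequalities (\ref{eq:region}) for the variances $\bar v_k$. The one for $\cA=\emptyset$ reads $\bar J_\cK\ge1/D$.

It remains to make this an equality. Among the nonnegative vectors satisfying these inequalities, choose $(\bar r_k)$ with the smallest sum. The slack
\[
\Sigma(\cA)=\sum_{k\in\cA}(R_k-\bar r_k)+\tfrac12\log\big(d(1/s+\bar J_{\cA^c})\big)
\]
is nonnegative and submodular. Hence the sets on which it vanishes are closed under intersection.

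Suppose $\Sigma(\emptyset)>0$. If $\Sigma$ vanishes somewhere, let $\cA_0$ be the smallest such set. It contains some $k$ with $\bar r_k>0$, since otherwise $\Sigma(\cA_0)\ge\Sigma(\emptyset)$. If $\Sigma$ never vanishes, take any $k$ with $\bar r_k>0$. In both cases, a small decrease of $\bar r_k$ preserves all the inequalities, contradicting minimality. So $\bar J_\cK=1/D$ and $(R_k)\in\bar\cR_N(D)$.

\emph{Achievability.}
Let $(R_k)\in\bar\cR_N(D)$, with parameters $\bar r_k$. For large $B$, define $r_k$ by $(1-e^{-2r_k})/v_k=(1-e^{-2\bar r_k})/\bar v_k$. Then $r_k\to\bar r_k$, and the tuple $(R_k+|r_k-\bar r_k|)$ lies in $\cR_N(D)$. By Proposition~\ref{prop:known}, it lies in $\cR_\star(D)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}
We need an expansion of a product whose error does not grow with the number of factors.

\begin{lemma}
\label{lem:product}
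If $L_1,\dots,L_K\ge0$ are independent with mean $1$, then
\[
\E\Big|\prod_kL_k-1-\sum_k(L_k-1)\Big|\le6\sum_k\E[L_k\log L_k].
\]
\end{lemma}
\begin{IEEEproof}
Put $y_k=\sqrt{L_k}-1$, $\delta_k=\E y_k^2$ and $\delta=\sum_k\delta_k$. Then $\E y_k=-\delta_k/2$. Squared Hellinger distance is at most relative entropy, so $\delta_k\le\E[L_k\log L_k]$. The products $Q_k=\prod_{j\le k}\sqrt{L_j}$, with $Q_0=1$, satisfy $\E(Q_k-1)^2=2-2\E Q_k\le\min(\delta,2)$. The expression to be bounded equals
\[
(Q_K-1)^2-\sum_ky_k^2+2\sum_k\Big(y_k+\frac{\delta_k}2\Big)(Q_{k-1}-1)-\sum_k\delta_k(Q_{k-1}-1).
\]
The first two terms have $L^1$ norm at most $\delta$ each. The third is a sum of martingale differences and has $L^2$ norm at most $2\delta$. The fourth has $L^1$ norm at most $\sqrt2\,\delta$.
\end{IEEEproof}

We now prove Lemma~\ref{lem:uniform}, with the notation of Appendix~\ref{app:prelim}. Let $h=B^{-1/2}$, so that $N_k=h\sum_j\xi_{k,j}$. We may assume $r<\infty$. All constants below depend only on $\mu$ and $\eta$.

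\emph{Step 1: test functions.}
For $\xi\sim\mu$ and large $\tau$, let
\[
f(z)=\kappa^{-1}\big(z-\E[\xi\mid|\xi|\le\tau]\big)\,\one\{|z|\le\tau\},
\]
where $\kappa>0$ makes $\E f(\xi)^2=1$. Then $f$ is bounded, $\E f(\xi)=0$ and $\E[\xi f(\xi)]=\kappa\le1$. Fix $\tau$ so that $\kappa\ge1-\eta$ and $\mu([-\tau,\tau])\ge1/2$.

Let $\rho(x)=a\sin(x/a)$ with $a=\sqrt{d/\eta}$. Then $|\rho(x)|\le\min(a,|x|)$ and $\E\rho'(e)\ge1-\eta/2$. Define
\[
Z_k=h\sum_{j=1}^Bf(\xi_{k,j}),\qquad m_k=\E[Z_k|M_k,W].
\]
By symmetry, $\E[f(\xi_{k,1})|M_k,W]=hm_k$.

\emph{Step 2: planting a common sample.}
Let $P$ be the law of $(W,M)$. Let $P_z$ be its law when, at time $T$, the first sample of every device is replaced by $z$. Under $P_z$, the law of $W$ is unchanged and the messages remain independent given $W$. For $\mu$-almost every $z$,
\[
\frac{dP_z}{dP}=\prod_kL_k(z),\qquad L_k(z)=\frac{P_z(M_k|W)}{P(M_k|W)} .
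\]
By (\ref{eq:info}),
\begin{equation}
\int D_{\rm KL}(P_z\|P)\,\mu(dz)=\sum_kI(\xi_{k,1};M_k|W)\le h^2r .
\label{eq:kl}
\end{equation}
We evaluate $\Gamma=\int f(z)\,\E_z[\rho(e)]\,\mu(dz)$ in two ways, where $\E_z$ is expectation under $P_z$.

By Bayes' rule, $\int fL_k\,d\mu=hm_k$. Apply Lemma~\ref{lem:product} conditionally on $W$, for each $z$, and use (\ref{eq:kl}). This gives
\begin{equation}
\Gamma=h\,\E\Big[\rho(e)\sum_km_k\Big]+O(h^2r\sqrt d).
\label{eq:first}
\end{equation}

\emph{Step 3: the planted sample is a shift of the gradient.}
By (\ref{eq:kl}), some $z_0\in[-\tau,\tau]$ has $D_{\rm KL}(P_{z_0}\|P)\le2h^2r$. Under $P_z$, the observations depend on $G$ and $z$ only through $G+hz$. A change of variable in the integral over $G$ gives
\[
\E_z\rho(e)=\Phi\big(h(z_0-z)\big),\qquad
\Phi(t)=\E_{z_0}\Big[\rho(e+t)\,\frac{p(G+t)}{p(G)}\Big].
\]
Since $d\le s$,
\[
|\Phi''|\le1/a+2\|p'\|_1+a\|p''\|_1\le1/a+2/\sqrt s+2a/s\le C/\sqrt d .
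\]
Also $\Phi'(0)=\E_{z_0}H$, where $H=\rho'(e)-\rho(e)G/s$. Because $|H|\le1+a|G|/s$, the second moment of $H$ is at most $C$ under both $P$ and $P_{z_0}$. Cauchy--Schwarz and the bound on Hellinger distance by relative entropy give $|\E_{z_0}H-\E H|\le Ch\sqrt r$. Expanding $\Phi$ at $0$, we obtain
\begin{equation}
\Gamma=-h\kappa\,\E H+O\big(h^2/\sqrt d+h^2\sqrt r\big).
\label{eq:second}
\end{equation}
Compare (\ref{eq:first}) with (\ref{eq:second}), and use $2\sqrt{rd}\le1+rd$:
\begin{equation}
\kappa\,\E\rho'(e)=\E\Big[\rho(e)\Big(\frac{\kappa G}s-\sum_km_k\Big)\Big]+O\Big(\frac{1+rd}{\sqrt{Bd}}\Big).
\label{eq:identity}
\end{equation}

\emph{Step 4: the size of $m_k$.}
Choose $u_0>0$ so that $\log\E e^{uf(\xi)}\le(1+\eta/2)u^2/2$ for $|u|\le u_0$. Let $m_k'=m_k\one\{|m_k|\le u_0\sqrt B\}$. We claim that, for $B\ge C$,
\begin{equation}
\E|m_k-m_k'|\le Chr_k,\qquad \E(m_k')^2\le(1+\eta)(1-e^{-2r_k}).
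\label{eq:size}
\end{equation}
Let $\iota_k$ be the relative entropy of the law of $Z_k$ given $(M_k,W)$ with respect to the law of $Z_k$. By (\ref{eq:info}), $\E\iota_k\le r_k$. The variational formula for relative entropy gives
\[
\iota_k\ge\theta m_k-\log\E e^{\theta Z_k}\qquad\text{for every }\theta\in\mathbb R .
\]
Hoeffding's lemma then yields $m_k^2\le2\|f\|_\infty^2\iota_k$. Since $|m_k-m_k'|\le hm_k^2/u_0$, the first claim follows.

Taking $\theta=m_k'/(1+\eta/2)$ yields $(m_k')^2\le(2+\eta)\iota_k$. This proves the second claim for $r_k\le r_0$, where $r_0=r_0(\eta)>0$ is small. For $r_k>r_0$, Lemma~\ref{lem:wass} gives $\E m_k^2\le1-e^{-2r_k}+2c+c^2$. Here $c$ depends only on $\mu$, $f$ and $B$, and tends to $0$ as $B\to\infty$. For large $B$ we have $2c+c^2\le\eta(1-e^{-2r_0})$, which completes the proof of (\ref{eq:size}).

\emph{Step 5: conclusion.}
Let $\bar m_k=m_k'-\E[m_k'|W]$. Since $\E[m_k|W]=0$, (\ref{eq:size}) gives $\E|m_k-\bar m_k|\le Chr_k$. Replacing every $m_k$ by $\bar m_k$ in (\ref{eq:identity}) therefore changes it by $O(hr\sqrt d)$, which the error term absorbs. Given $W$, the $\bar m_k$ are independent and centered, so
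\[
\E\Big(\frac{\kappa G}s-\sum_k\bar m_k\Big)^2\le\frac1s+(1+\eta)J_\cK .
\]
The left side of (\ref{eq:identity}) is at least $(1-\eta)^2$, and $\E\rho(e)^2\le d$. Cauchy--Schwarz now gives (\ref{eq:uniform}). \hfill$\blacksquare$

\end{document}
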